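# A Universally Optimal Noise for ℓ₁-Certified Robustness via Randomized Smoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies ℓ₁-robustness of image classifiers, and uniform noise is widely regarded as the right distribution for it. The evidence compares noises of equal volume or variance, which does not determine what can be classified under them. We compare noises by the classifiers they admit. We give one explicit noise, a triangular noise of random width, that matches every classifier smoothed with any i.i.d. additive noise, on all images at once. At a fixed confidence level, it loses only a constant factor in the certified radius, independent of the dimension, the number of gray levels and the number of classes. Against arbitrary pixelwise noises on $q+1$ gray levels it loses $O(\log q)$, and we prove that no smoothing mechanism, even a correlated or input-dependent one, has a loss of smaller order. In contrast, uniform noise, splitting noise, all i.i.d. log-concave noises and all noises with cubic superlevel sets can lose a factor of order $\sqrt d$.

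## 1. Introduction

The prediction of an image classifier can often be changed by a small perturbation of the input. Certified defenses prove that this cannot happen within some radius. Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) does so by letting a base classifier vote on noisy copies of the image, and its main design choice is the noise. For the ℓ₁-threat model, this choice has been approached in three ways:

- Fix the volumes of the superlevel sets and optimize their shape. The answer is the cube (Yang et al., 2020), which supports the uniform noise of Lee et al. (2019).
- Fix the Lipschitz constant and separate every pair of pixel values as often as possible. This supports splitting noise (Levine & Feizi, 2021; 2022).
- Search a parametric family numerically; see, e.g., (Hong et al., 2022).

Voráček & Hein (2023) improved the certificates of the first two noises by using that images lie in the box $[0,1]^d$. They obtained the same certificate for both, although one noise has variance of order $\lambda^2$ and the other has outputs in $[0,2]$. On the box, both noises simply erase a pixel with probability $1-1/(2\lambda)$ when $\lambda\ge 1/2$. The size of a noise is therefore a poor measure of the harm it does, and the question of the best noise is open again.

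We ask it in the following form. Someone who knows the task chooses a noise and a base classifier. Is there one noise, chosen without knowing the task, that always does almost as well? We allow the competitor any valid certificate, through the following necessary condition.

**Definition 1.1.** A *mechanism* $M$ assigns a probability measure $M_x$ to every image $x$. It is *$(r,p)$-certifying at $x$* if
$$M_x(E)\ge p\implies M_y(E)\ge 1/2$$
for every event $E$ and every image $y$ with $\|x-y\|_1\le r$. It is *$(r,p)$-certifying* if this holds at every $x$.

**Contributions:** We answer the question for noises applied independently to the pixels, at radii $r\le d/q$. On ImageNet, this covers all radii up to 590.

1. One explicit additive noise is optimal among all i.i.d. additive noises, up to a constant factor, for every task (Theorem 2.9).
2. It is optimal up to $O(\log q)$ among all pixelwise noises, including those that first apply a task-specific nonlinear map. No mechanism of any kind improves this order (Theorem 3.2).
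3. The usual noises are far from having this property. On a task with three gray levels they certify radius $O(1)$, while the new noise certifies $\Omega(\sqrt d)$ (Theorem 3.1).

These statements concern the best base classifier for each noise. We make no claim about trained networks, and we do not optimize constants.

The closest construction is the variable-$\Lambda$ smoothing of Levine & Feizi (2022), which draws a random bin width in each pixel to certify $\ell_p$ with $p<1$. For ℓ₁ it reduces to splitting noise of one width. Our comparison of noises is related to the less noisy order of channels (Körner & Marton, 1977). Its tensorization, its $\chi^2$ form, and domination by erasure and symmetric channels are treated by Polyanskiy & Wu (2017) and Makur & Polyanskiy (2018). For its connection with variance domination, see Hirche (2026) and the references there. Our proofs borrow the randomized telescoping sum of Rhee & Glynn (2015) and the pointwise gradients of Hajłasz (1996) and Koskela et al. (2011). The use of small-set expansion in Theorem 3.2 is inspired by lower bounds for locality-sensitive hashing (Motwani et al., 2007).

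### 1.1. Notation

Pixel values lie in $Q=\{0,1/q,\dots,1\}$ with $q\ge2$, and images lie in $Q^d$. Iverson brackets are written $[\![\cdot]\!]$. A base classifier $f$ maps the output of a mechanism to one of the one-hot vectors $e_1,\dots,e_K$. The smoothed classifier is $h(x)=\mathbb E_{M_x}f$, and it predicts $H(x)=\arg\max_A h(x)_A$. For $p\in(1/2,1)$ we put $L=\ln\frac1{1-p}$. Total variation distance is denoted $\mathrm{TV}$, and $1-\mathrm{TV}$ is called the overlap.

## 2. Universal smoothing

We first reduce a certificate to a condition on one pixel. We then define the new noise and show that it simulates every noise satisfying this condition, first on one pixel and then on whole images.

### 2.1. Certificates and Single Pixels

**Definition 2.1.** A *pixel noise* $W$ is a family $(W_u)_{u\in Q}$ of probability measures on any measurable space. It acts on images by $M_x=W_{x_1}\otimes\dots\otimes W_{x_d}$. Let $s_u$ be the square root of the density of $W_u$ with respect to a common dominating measure, and let $B(u,v)=\langle s_u,s_v\rangle$ be the Bhattacharyya coefficient. The *rate* of $W$ is
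$$\rho=\max_{u\ne v}\frac{1-B(u,v)}{|u-v|}.$$
We call $W$ *stationary* if $B(u,v)$ depends only on $|u-v|$.

Thus $\|s_u-s_v\|^2\le2\rho|u-v|$. Every additive noise is stationary. So are splitting noise and independent ablation of pixels.

**Proposition 2.2.** *Let $rq\le d$. If $W$ is $(r,p)$-certifying, then $\rho\le6L/r$. For stationary $W$, it suffices that $W$ is $(r,p)$-certifying at one image.*

*Proof.* Let $W$ be certifying at $x$, and let $\|x-y\|_1\le r$. Let $E$ be the set where $M_x$ has larger density than $M_y$. The overlap equals $M_x(E^c)+M_y(E)$, which is at least $1-p$ by Definition 1.1. The Bhattacharyya coefficient is at least the overlap, so
$$\prod_iB(x_i,y_i)\ge 1-p.\tag{1}$$

Let $t=|u-v|>0$. If $t\le r$, change $n=\lfloor r/t\rfloor\le d$ pixels from $u$ to $v$. Then (1) gives $1-B(u,v)\le L/n\le2Lt/r$. If $t>r$, the same bound holds because $2L>1$.

Now let $W$ be stationary. Every pixel of any image can be moved by any $t\in Q\cap[0,1/2]$ in some direction, so one image gives the bound for these $t$. Any other $t\in Q$ is a sum of at most three such steps. The triangle and Cauchy–Schwarz inequalities for $\|s_u-s_v\|$ then cost a factor 3. □

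The last statement covers image-dependent certificates such as Theorem 2.8 of Voráček & Hein (2023). Their multiclass certificates require overlap at least $1/2$, so they satisfy (1) with $L=\ln 2$ and are covered too.

### 2.2. Multiscale Triangular Noise

**Definition 2.3.** Let $\lambda>0$ and $\lambda_k=\lambda2^{-k}$. On input $u$, the noise $\mathcal T_\lambda$ draws a level $k\in\{0,1,2,\dots\}$ with probability $2^{-k-1}$ and an independent $V$ with density $(1-|z|)_+$. It outputs
$$(k,\;u+\lambda_kV).$$

On the box, this is an ordinary additive noise: the single number $u+\lambda_kV+(2\lambda+2)k$ determines the pair.

**Proposition 2.4.** *For $\mathcal T_\lambda$ and all real $u,v$, we have $1-B(u,v)\le5|u-v|/\lambda$.*

*Proof.* See Appendix A.1. □

The triangular shape matters here. With uniform $V$, each level of width above $|u-v|$ would contribute equally, and a logarithm would appear.

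**Corollary 2.5** (of Proposition 2.4)**.** *Let $h$ be smoothed with $\mathcal T_\lambda$, let $h(x)_A=p>1/2$, and put $b=(\sqrt p+\sqrt{1-p})/\sqrt2$. Then $h(y)_A>1/2$ for all $y\in[0,1]^d$ with $\|x-y\|_1<\lambda(1-b)/5$. For $\lambda>5$, the same holds when*
$$\|x-y\|_1<\frac{\ln b}{\ln(1-5/\lambda)}.$$
*In particular, $p\ge0.9$ certifies radius $\lambda/50$.*

*Proof.* This is a divergence certificate as in Dvijotham et al. (2020). Suppose $p'=h(y)_A\le1/2$. Cauchy–Schwarz gives
$$\prod_iB(x_i,y_i)\le\sqrt{pp'}+\sqrt{(1-p)(1-p')}\le b.$$
The product is at least $1-5\|x-y\|_1/\lambda$. For $\lambda>5$, it is also at least $(1-5/\lambda)^{\|x-y\|_1}$ because $|x_i-y_i|\le1$; this is the box argument of Voráček & Hein (2023). Finally, $b<0.9$ when $p\ge0.9$. □

### 2.3. Simulating One Pixel

Fix a pixel noise $W$ of rate $\rho$ and a bounded measurable function $g$ of its output. Let $m(u)$ and $\sigma(u)^2$ be the mean and variance of $g$ under $W_u$. We want a function of the output of $\mathcal T_\lambda$ with the same mean and smaller variance *at every $u$*. The difficulty is that $\sigma$ may vary greatly with $u$, and may vanish.

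Put $\psi_u=(g-m(u))s_u$, so that $\|\psi_u\|=\sigma(u)$ and $\langle\psi_u,s_u\rangle=0$. Expanding the inner products gives
$$(m(v)-m(u))\,B(u,v)=\langle\psi_u,s_v-s_u\rangle-\langle\psi_v,s_u-s_v\rangle.\tag{2}$$
This splits an increment of $m$ into a part controlled at $u$ and a part controlled at $v$. Define
$$A_u(\delta)=\max_{v\in Q,\ |v-u|\le\delta}|\langle\psi_u,s_v-s_u\rangle|,\qquad S(u)=\sum_{j\ge0}2^jA_u(2^{-j})^2.$$

**Proposition 2.6.** *If $4\rho\lambda\le1$, there is a bounded function $g^*$ of the output of $\mathcal T_\lambda$ which, on every input $u\in Q$, has mean $m(u)$ and variance at most $3072\,\lambda S(u)$.*

*Proof.* Let $D_k(u)=2A_u(2\lambda_k)$. If $|u-v|\le2\lambda_k$, then $B(u,v)\ge1/2$, and (2) gives
$$|m(u)-m(v)|\le D_k(u)+D_k(v).$$
Let $\pi_k(y)$ be the smallest minimizer of $D_k$ on $Q\cap[y-\lambda_k,y+\lambda_k]$. For every $u$ in this set,
$$|m(\pi_k(y))-m(u)|\le2D_k(u).\tag{3}$$
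If the set is empty, the output $(k,y)$ does not occur on $Q$, and we put $g^*(k,y)=0$.

An observation at one level can be made coarser without knowing $u$. Let $\xi$ be independent of $V$ and take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Since $V$ is a sum of two independent uniform variables on $[-\frac12,\frac12]$, the variable $V+\xi$ has the law of $2V$.

Given the output $(k,y)$, set $Y_k=y$ and $Y_{l-1}=Y_l+\lambda_l\xi_l$ for $l=k,\dots,1$, with independent copies $\xi_l$ of $\xi$. On input $u$ and given $k$, each $Y_l$ has the law of $u+\lambda_lV$. Let
$$\Gamma=m(\pi_0(Y_0))+[\![k\ge1]\!]\,2^{k+1}\big(m(\pi_k(Y_k))-m(\pi_{k-1}(Y_{k-1}))\big),$$
and let $g^*(k,y)$ be the average of $\Gamma$ over the $\xi_l$. The second term vanishes when $2\lambda_{k-1}<1/q$, so $g^*$ is bounded.

Write $m_k=\mathbb E\,m(\pi_k(u+\lambda_kV))$. This equals $m(u)$ for large $k$, hence
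$$\mathbb E\,\Gamma=m_0+\sum_{k\ge1}(m_k-m_{k-1})=m(u).$$
By Jensen's inequality and (3), with all $D_k$ evaluated at $u$,
$$\operatorname{Var}g^*\le\mathbb E(\Gamma-m(u))^2\le8D_0^2+32\sum_{k\ge1}2^k(D_k^2+D_{k-1}^2)\le96\sum_{k\ge0}2^kD_k^2.$$

With $\delta_k=2\lambda_k$, we have $\sum_k2^kD_k^2=8\lambda\sum_kA_u(\delta_k)^2/\delta_k$. Each interval $(2^{-j-1},2^{-j}]$ contains at most one $\delta_k$, so the terms with $\delta_k\le1$ contribute at most $2S(u)$ to the last sum. The other terms contribute at most $2A_u(1)^2\le2S(u)$. Multiplying the constants gives $96\cdot8\cdot4=3072$. □

It remains to bound $S(u)$. In general, each scale can use the whole variance $\sigma(u)^2$. For a stationary noise, the scales are almost orthogonal and have to share it.

**Proposition 2.7.** *Every pixel noise satisfies $S(u)\le2\log_2(2q)\,\rho\,\sigma(u)^2$. Every stationary pixel noise satisfies $S(u)\le(24\pi)^2\rho\,\sigma(u)^2$.*

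*Proof.* By Cauchy–Schwarz, each term of $S(u)$ is at most $2\rho\sigma(u)^2$. The terms with $2^j>q$ vanish, which proves the first claim. The second is proved in Appendix A.2. □

### 2.4. Simulating Whole Images

Put $\kappa=1$ if $W$ is stationary and $\kappa=\log_2(2q)$ otherwise. Let $C_1=2\cdot10^7$.

**Theorem 2.8.** *Let $W$ have rate $\rho$, and suppose $C_1\kappa\rho\lambda\le\theta<1$. For every $d$ and every bounded measurable real function $f$ of the image noised by $W$, there is a function $F$ of the image noised by $\mathcal T_\lambda$ such that*
$$\mathbb E_xF=\mathbb E_xf\quad\text{and}\quad\operatorname{Var}_xF\le\theta\operatorname{Var}_xf\qquad\text{for all }x\in Q^d.$$

*Proof.* Propositions 2.6 and 2.7 give the case $d=1$. For general $d$, start from $f_0=f$. Obtain $f_i$ by applying the map $g\mapsto g^*$ to the $i$-th argument of $f_{i-1}$, separately for each value of the other arguments. This preserves boundedness. It also preserves measurability, since it only involves integrals and minimizers over a finite set. Put $F=f_d$. The construction does not depend on $x$.

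Fix $x$. Integrating out the $i$-th argument gives the same function for $f_{i-1}$ and $f_i$, so all $f_i$ have the same mean. Let $\alpha_i$ and $\beta_i$ be the expected conditional variances of $f_{i-1}$ and $f_i$, given all arguments but the $i$-th. Then
$$\beta_i\le\theta\alpha_i,\qquad\operatorname{Var}f_{i-1}-\operatorname{Var}f_i=\alpha_i-\beta_i.$$

The steps after $i$ do not change the conditional mean given the first $i$ arguments. Thus $F$ and $f_i$ have the same $i$-th martingale difference, and its second moment is at most $\beta_i$ by Jensen's inequality. Therefore
$$(1-\theta)\operatorname{Var}F\le\sum_i(1-\theta)\beta_i\le\theta\sum_i(\alpha_i-\beta_i)=\theta(\operatorname{Var}f-\operatorname{Var}F).$$
Rearranging gives the claim. □

The theorem needs no relation between $d$ and $q$. Its proof also allows a different noise of rate at most $\rho$ in each pixel.

### 2.5. Multiclass Classification

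We can now state the main result.

**Theorem 2.9.** *There is an absolute constant $c>0$ with the following property. Let $rq\le d$, and let $W$ be an $(r,p)$-certifying pixel noise; for stationary $W$, one image suffices. Let $\gamma\in(0,1]$ and*
$$\lambda=\frac{c\,\gamma^2\,r}{\kappa L}.$$
*For every base classifier $f$ for $W$, there is a base classifier $f^*$ for $\mathcal T_\lambda$ whose smoothed version $h^*$ satisfies*
$$h^*(x)_A\ge\max\{0.9,\ h(x)_A\}$$
*at every image $x$ where $h(x)_A$ exceeds all other entries of $h(x)$ by at least $\gamma$. At these images, $h^*$ predicts $A$ with certified radius $\lambda/50$.*

*Proof.* Take $c=1/(120C_1)$. By Proposition 2.2, Theorem 2.8 applies with $\theta=\gamma^2/20$. Apply it to each entry of $f$. This gives a vector $F$ with
$$\mathbb E_x\|F-h(x)\|_2^2\le\theta\,(1-\|h(x)\|_2^2).$$
Let $f^*$ select the largest entry of $F$. If it does not select $A$, then $\|F-h(x)\|_2^2\ge\gamma^2/2$. Markov's inequality gives
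$$1-h^*(x)_A\le0.1\,(1-h(x)_A^2)\le\min\{0.1,\ 1-h(x)_A\}.$$
Corollary 2.5 gives the radius. □

For $p\ge0.9$ we may take $\gamma=0.8$. Then every image that an additive competitor certifies at radius $r$ and level $p$ receives the same label with radius $\Omega(r/L)$. Hence the competitor's certified accuracy is matched at this radius for every data distribution. With $10\,000$ samples and failure probability $0.001$, as in Voráček & Hein (2023), one always has $L<7.3$.

### 2.6. Algorithmic Aspects

Sampling $\mathcal T_\lambda$ takes one geometric and two uniform variables per pixel. To certify, one computes the usual lower confidence bound on $h(x)_A$ and applies Corollary 2.5.

The construction of $f^*$ may take exponential time, so in practice one would train a base classifier under the new noise. Theorem 2.8 has a consequence for this too. By the bias–variance decomposition, the smallest square loss attainable under $\mathcal T_\lambda$ is at most that attainable under $W$, for every data distribution.

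## 3. Lower bounds

A *task* is a pair of disjoint sets of images. A mechanism *solves it with confidence $p$* if some base classifier returns the correct class with probability at least $p$ on every image of both sets.

### 3.1. Cubic and Log-Concave Noise

Call a noise *cubic* if it adds $\Lambda U$, where $U$ is uniform on $[-1,1]^d$ and $\Lambda>0$ is an independent random scale. This includes all densities whose superlevel sets are centered cubes.

Let $t=\lfloor q/2\rfloor/q\in[\frac13,\frac12]$. In the *gray pixel task*, class 0 is $\{0,2t\}^d$. Class 1 consists of the images in $\{0,t,2t\}^d$ with at least $\sqrt d$ pixels equal to $t$.

**Theorem 3.1.** *Fix $q\ge2$ and $p\in[0.9,1)$, and let $d$ be large enough.*

1. *The noise $\mathcal T_\lambda$ with $\lambda=\sqrt d/(16L)$ solves the gray pixel task with confidence $p$ and certified radius $\sqrt d/(800L)$.*
2. *Let $M$ be a cubic noise, an i.i.d. additive noise with log-concave density, or independent splitting noise with parameter at least $1/2$. If $M$ solves the task with confidence $p$, then it is not $(18000L,\,p)$-certifying at any image.*

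*Proof.* See Appendix B.1. □

The classes are at distance $\Theta(\sqrt d)$, so the first radius has the best possible order. The result is consistent with the optimality theorem of Yang et al. (2020), but it shows that their criterion can miss a polynomial factor. The reason is that a wide uniform noise can rule out that a pixel is black, or that it is white, but never both.

### 3.2. The Logarithm Is Necessary

The next theorem shows that $\kappa=\log_2(2q)$ has the right order, even if $\mathcal T_\lambda$ is replaced by an arbitrary mechanism.

**Theorem 3.2.** *There are absolute constants $C,q_0$ such that for all $q\ge q_0$, $r\ge1$ and $d\ge rq$, there is a family of tasks with two properties.*

1. *Each task is solved with confidence $0.999$ by an $(r,0.9)$-certifying pixel noise.*
2. *No $(Cr/\ln q,\ 0.999)$-certifying mechanism solves all the tasks with confidence $0.999$, even with a separate base classifier for each.*

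*Proof.* See Appendix B.2. □

## 4. Conclusions

Among i.i.d. additive noises, the choice of a smoothing distribution for ℓ₁ has one answer that is right for all tasks up to a constant factor, and this answer is not the cube. Among all pixelwise noises, the price of not knowing the task is $\Theta(\log q)$, and the same noise attains it. Our upper bounds do not cover competitors with correlated noise. It also remains to be seen whether networks trained on natural images can use the fine levels of the new noise.

## A. Proofs of Propositions 2.4 and 2.7

### A.1. Proof of Proposition 2.4

Let $w$ and $w'$ be the densities of $V$ and $V+t$, where $t>0$. Put $e(t)=\frac12\int(\sqrt w-\sqrt{w'})^2$. This is at most the total variation distance, so $e(t)\le\min(t,1)$.

Let $\bar w=\max(w,w')$. Since $|w-w'|\le\min(t,\bar w)$, wherever $\bar w>0$ we have
$$(\sqrt w-\sqrt{w'})^2\le\frac{(w-w')^2}{\bar w}\le t^{3/2}\,\bar w^{-1/2}.$$
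Moreover, $\int_{\bar w>0}\bar w^{-1/2}\le2\int_{-1}^1(1-|z|)^{-1/2}dz=8$. Hence $e(t)\le4t^{3/2}$.

With $t_k=2^k|u-v|/\lambda$,
$$1-B(u,v)=\sum_{k\ge0}2^{-k-1}e(t_k)=\frac{|u-v|}{2\lambda}\sum_{k\ge0}\frac{e(t_k)}{t_k}.$$
The terms with $t_k\le1/16$ sum to at most $1/(1-2^{-1/2})<4$. At most four terms have $1/16<t_k\le1$, and each is at most 1. The remaining terms sum to at most 2. The total is below 10. □

### A.2. Proof of Proposition 2.7 for Stationary Noise

We use the Carathéodory–Toeplitz theorem (Grenander & Szegő, 1958): if a matrix $(c_{k-l})_{k,l=0}^q$ is positive semidefinite, then $c_n=\int e^{in\varphi}d\nu(\varphi)$ for all $|n|\le q$, for some nonnegative measure $\nu$ on $[-\pi,\pi]$.

Apply it to the Gram matrix of the $s_u$ and rescale. We obtain a probability measure $\mu$ on $[-\pi q,\pi q]$ with
$$B(u,v)=\int e^{i\omega(u-v)}d\mu(\omega),\qquad\int(1-\cos\omega t)\,d\mu\le\rho t\quad(t\in Q).\tag{4}$$
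Write the projection of $\psi_u$ on the span of the $s_v$ as $\sum_vc_vs_v$, and put $\Psi(\omega)=\sum_vc_ve^{i\omega v}$. Then
$$\|\Psi\|_{L^2(\mu)}\le\sigma(u),\qquad\langle\psi_u,s_v-s_u\rangle=\int\Psi(\omega)\,(e^{-i\omega v}-e^{-i\omega u})\,d\mu.$$

Split the frequencies into the bands $F_0=\{|\omega|<2\pi\}$ and $F_l=\{\pi2^l\le|\omega|<\pi2^{l+1}\}$ for $l\ge1$.

**The lowest band.** Use (4) with $t=\lfloor q/2\rfloor/q\in[\frac13,\frac12]$. On $F_0$ we have $|\omega t|\le\pi$, so $1-\cos\omega t\ge2\omega^2t^2/\pi^2$. Hence $\int_{F_0}\omega^2d\mu\le15\rho$.

**The other bands.** Let $l\ge1$. If $2^l>q$, then $\mu(F_l)=0$. Otherwise let $n=\lceil2^{1-l}q\rceil\le q$. On $F_l\cap[-\pi q,\pi q]$,
$$\Big|\frac1n\sum_{k=1}^n\cos\frac{k\omega}q\Big|\le\frac1{n|\sin(\omega/2q)|}\le\frac{\pi q}{n|\omega|}\le\frac12.$$
Averaging (4) over $t=1/q,\dots,n/q$ gives $\mu(F_l)\le\rho(n+1)/q\le4\rho2^{-l}$.

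**Summing the bands.** Let $|v-u|\le2^{-j}$. Then $|e^{-i\omega v}-e^{-i\omega u}|\le\min(2,2^{-j}|\omega|)$. The two estimates above give, for every $l\ge0$,
$$\int_{F_l}|e^{-i\omega v}-e^{-i\omega u}|^2d\mu\le16\pi^2\rho\,2^{-j}\,2^{-|j-l|}.$$
Applying Cauchy–Schwarz on each band,
$$2^{j/2}A_u(2^{-j})\le4\pi\sqrt\rho\,\sum_{l\ge0}2^{-|j-l|/2}\,\|\Psi\|_{L^2(F_l,\mu)}.$$
Since $\sum_{n\in\mathbb Z}2^{-|n|/2}<6$, Young's convolution inequality gives $S(u)\le(24\pi)^2\rho\,\|\Psi\|^2_{L^2(\mu)}$. □

## B. Proofs of Theorems 3.1 and 3.2

### B.1. Proof of Theorem 3.1

**Part 1.** Predict class 1 if some pixel has an output $(k,y)$ with $\lambda_k\le1/8$ and $|y-t|\le1/8$. This never happens on class 0, because $t>1/4$. Each pixel has $\lambda_k\le1/8$ with probability at least $1/(16\lambda)$. So the error on class 1 is at most $e^{-\sqrt d/(16\lambda)}=1-p$. Corollary 2.5 gives the radius.

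**Part 2.** Under $P_0$, let the pixels be independent and uniform on $\{0,2t\}$. Under $P_1$, additionally replace each pixel by $t$ with probability $\beta=2/\sqrt d$. For large $d$, an image from $P_1$ lies in class 1 with probability at least $0.99$. If $M$ solves the task, the two output laws therefore satisfy
$$\mathrm{TV}(P_0M,P_1M)\ge0.79.\tag{5}$$

Consider a log-concave or splitting pixel noise with rate $\rho\le1/3000$. Let $w_u$ be its densities and $\bar w=(w_0+w_{2t})/2$. We claim that $w_t\le16\bar w$.

Splitting noise is a mixture of a fixed atom and the uniform distribution on $[u,u+1]$, with weights independent of $u$ (Voráček & Hein, 2023, Section 2.3). Thus $w_t\le w_0+w_{2t}$.

For a log-concave density $w$, suppose that $w(a)>8\max\{w(a-t),w(a+t)\}$ for some $a$. Log-concavity gives $w(z+t)\le w(z)/8$ for $z\ge a$, and $w(z-t)\le w(z)/8$ for $z\le a$. Then
$$B(0,2t)=\int\sqrt{w(z-t)w(z+t)}\,dz\le2/\sqrt8,$$
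which contradicts $B(0,2t)\ge1-\rho$. This proves the claim.

By the claim and convexity of the squared Hellinger distance, the $\chi^2$-divergence between the outputs of one pixel is
$$\beta^2\int\frac{(w_t-\bar w)^2}{\bar w}\le25\beta^2\int(\sqrt{w_t}-\sqrt{\bar w})^2\le25\beta^2\cdot2\rho t\le\frac{100\rho}d.$$
Taking the product over the pixels,
$$\mathrm{TV}(P_0M,P_1M)\le\tfrac12\sqrt{e^{100\rho}-1}\le0.1.\tag{6}$$
For large $d$, Proposition 2.2 shows that an $(18000L,p)$-certificate at one image forces $\rho\le1/3000$. Then (6) contradicts (5).

Finally, let a cubic noise be $(18000L,p)$-certifying at $x$. Obtain $y$ by moving $n=36000\le18000L$ pixels by $t$. Let $E$ be the event that $|z_i-x_i|$ is largest at a moved pixel, where $z$ is the output. By symmetry, $M_x(E)=n/d\le1-p$, so $M_y(E)\le1/2$.

Under $M_y$, given any $\Lambda\le1500$, the moved pixels independently satisfy $|z_i-x_i|>\Lambda$ with probability at least $1/9000$. Then $E$ has conditional probability at least $1-e^{-4}$. Hence $\Pr(\Lambda\le1500)\le0.52$. Given any $\Lambda>1500$, the noise is i.i.d. uniform with rate below $1/3000$, so (6) applies. Altogether $\mathrm{TV}(P_0M,P_1M)\le0.62$, contradicting (5). □

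### B.2. Proof of Theorem 3.2

Throughout, $\eta=0.001$. We use two standard facts on $\{\pm1\}^d$ with the uniform measure $\mu$ (O'Donnell, 2014, Chapter 9). For $|\theta|\le1$, let $N_\theta g(b)=\mathbb Eg(b')$, where the $b'_i$ are independent signs with means $\theta b_i$.

- *Hypercontractivity:* $\|N_\theta g\|_2\le\|g\|_{1+\theta^2}$.
- *Small-set expansion:* if $b$ is uniform and $b'$ flips each entry independently with probability $\delta\le1/2$, then $\Pr(b,b'\in A)\le\mu(A)^{1/(1-\delta)}\le\mu(A)^{1+\delta}$.

The first step shows that a robust mechanism hides weak correlations with its input.

**Proposition B.1.** *There is an absolute constant $c_0>0$ with the following property. Let $0<k\le d$. Let $M$ be a mechanism on $\{\pm1\}^d$ such that $M_{b'}(E)\le\eta$ implies $M_b(E)\le1/2$ whenever $b,b'$ differ in at most $k$ entries. Draw $b$ uniformly. Given $b$, independently draw $Z\sim M_b$ and signs $a_i$ with means $\pm\theta b_i$. Let $P_\pm$ be the two resulting laws of $(a,Z)$. If $\theta^2d\le c_0k$, then $\mathrm{TV}(P_+,P_-)\le3/4$.*

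*Proof.* Let $\bar M=\mathbb E_bM_b$ and $\ell_z(b)=\frac{dM_b}{d\bar M}(z)$, so that $\mathbb E_b\ell_z(b)=1$. Let $b'$ flip each entry of $b$ with probability $\delta=k/(20d)$. It differs from $b$ in more than $k$ entries with probability at most $0.05$. The set $\{z:\ell_z(b')<\eta\ell_z(b)\}$ has $M_{b'}$-measure at most $\eta$. By the assumption on $M$,
$$\Pr\big(\ell_Z(b')<\eta\ell_Z(b)\big)\le0.55.$$

Let $n_0=\lceil\delta^{-1}\log_2(80/\eta^2)\rceil$. Fix $z$, and put $A_n=\{\ell_z>\eta2^n\}$ for $n\ge n_0$. Then $\mu(A_n)\le2^{-n_0}/\eta$ and $\sum_n2^{n+1}\mu(A_n)\le4/\eta$. Small-set expansion gives
$$\mathbb E_{b,b'}\Big[\ell_z(b)\,[\![\ell_z(b)>2^{n_0},\ \ell_z(b')\ge\eta\ell_z(b)]\!]\Big]\le\sum_{n\ge n_0}2^{n+1}\mu(A_n)^{1+\delta}\le\frac{4}{\eta^2}2^{-n_0\delta}\le0.05.$$
Integrating over $\bar M$ and combining the two bounds, we get $\Pr(\ell_Z(b)\le2^{n_0})\ge0.4$. In other words, the function $g_z=\ell_z[\![\ell_z\le2^{n_0}]\!]$ has a mean $\alpha_z\in[0,1]$ with $\int\alpha_z\,d\bar M\ge0.4$.

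The density of $P_\pm$ with respect to $\mu\otimes\bar M$ is $N_{\pm\theta}\ell_z(a)\ge N_{\pm\theta}g_z(a)$. By hypercontractivity,
$$\|N_{\pm\theta}g_z-\alpha_z\|_2^2\le4^{n_0\theta^2}\alpha_z^{2/(1+\theta^2)}-\alpha_z^2.$$
The right side tends to zero as $n_0\theta^2\to0$, uniformly in $\alpha_z\in[0,1]$. Since $n_0=O(d/k)$, a small enough $c_0$ makes it at most $0.05^2$. The overlap of $P_+$ and $P_-$ is then at least $0.4-2\cdot0.05>1/4$. □

**The tasks.** Let $J=\lfloor\log_3q\rfloor$, and let $j$ range over $0,\dots,J-1$. For $b,\zeta\in\{\pm1\}^J$, define
$$u(b)=\frac1q\sum_j3^j\,\frac{1+b_j}2\in Q,\qquad\phi_\zeta(u(b))=\sum_j3^{j/2}\zeta_jb_j.$$
If $j$ is the largest index where $b$ and $b'$ differ, then $q|u(b)-u(b')|\ge3^j/2$, while the values of $\phi_\zeta$ differ by at most $5\cdot3^{j/2}$. Thus
$$|\phi_\zeta(u)-\phi_\zeta(v)|^2\le50q|u-v|.$$
The formula $\phi_\zeta(v)=\min_b\{\phi_\zeta(u(b))+\sqrt{50q|v-u(b)|}\}$ extends $\phi_\zeta$ to $Q$ with the same bound.

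Consider the pixel noise $W^\zeta_u=\mathcal N(\phi_\zeta(u),50qr)$. For $\|x-y\|_1\le r$, the two mean vectors are at most one standard deviation apart. The $0.9$-quantile of the standard normal distribution exceeds 1, so $W^\zeta$ is $(r,0.9)$-certifying by the Neyman–Pearson lemma (Cohen et al., 2019).

For $a\in\{\pm1\}^d$, the task $(a,\zeta)$ has the classes
$$X_\pm=\Big\{x:\ \pm\sum_ia_i\phi_\zeta(x_i)\ge\Delta\Big\},\qquad\Delta=\sqrt{50qrd/\eta}.$$
By Chebyshev's inequality, the classifier $\operatorname{sign}\sum_ia_iz_i$ solves it under $W^\zeta$ with confidence $1-\eta$. This proves part 1.

**A random instance.** Let $R=800r/(c_0\eta^3J)$, which is $O(r/\ln q)$. Suppose an $(R,1-\eta)$-certifying mechanism $M$ solves all the tasks with confidence $1-\eta$. Put
$$\beta=\frac{2\Delta}{\eta d\sqrt J},\qquad\theta_j=\beta3^{-j/2},\qquad\text{so that}\qquad\beta^2=\frac{200qr}{\eta^3dJ}.$$
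For large $q_0$, we have $R\le r$ and $2\sum_j\theta_j\le1$.

Draw independent uniform signs $b_{ij}$, $\tau_j$ and $\zeta_j$. Let $x_i=u(b_{i\cdot})$ and $Z\sim M_x$. Given all these, draw independent signs $a_i$ with means $\sum_j\theta_j\tau_jb_{ij}$. Let $\tau'$ be a conditionally independent copy of $\tau$ given $(a,Z)$. Then $\zeta$ is independent of $(a,Z,\tau,\tau')$. We estimate
$$\Pi=\Pr\big(\langle\zeta,\tau\rangle\langle\zeta,\tau'\rangle<0\big)$$
in two ways.

**Accuracy makes $\Pi$ small.** Given $(\tau,\zeta)$, the sum $\sum_ia_i\phi_\zeta(x_i)$ has i.i.d. terms. Its mean is $d\beta\langle\zeta,\tau\rangle$, and its variance is at most $dq\le\eta\Delta^2$. For large $J$, the central limit theorem gives $\Pr(|\langle\zeta,\tau\rangle|<\eta\sqrt J)\le\eta$. Outside this event, the mean has absolute value at least $2\Delta$.

So with probability at least $1-2\eta$, the image $x$ belongs to the class $\operatorname{sign}\langle\zeta,\tau\rangle$ of the task $(a,\zeta)$. The base classifier for this task therefore recovers $\operatorname{sign}\langle\zeta,\tau\rangle$ from $(a,\zeta,Z)$ with error at most $3\eta$. The same holds with $\tau'$ in place of $\tau$. Hence $\Pi\le6\eta=0.006$.

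**Robustness makes $\Pi$ large.** Fix $j$, and condition on $\tau_l$ and $b_{\cdot l}$ for all $l\ne j$. Flipping $b_{ij}$ changes $x_i$ by $3^j/q$. So $M$, as a mechanism in $b_{\cdot j}$, satisfies the assumption of Proposition B.1 with $k=Rq3^{-j}\le d$. For $\theta=2\theta_j$, we have $\theta^2d/k=c_0$.

We can generate $a$ from signs $\tilde a_i$ with means $2\theta_j\tau_jb_{ij}$. With probability $1/2$ take $a_i=\tilde a_i$, and otherwise draw $a_i$ with mean $2\sum_{l\ne j}\theta_l\tau_lb_{il}$. This step uses only $\tilde a$ and the conditioned variables, which are independent of $\tau_j$. Proposition B.1, data processing and convexity show that the laws of $(a,Z)$ given $\tau_j=1$ and given $\tau_j=-1$ are within total variation $3/4$.

Equivalently, $\bar\tau_j=\mathbb E[\tau_j\mid a,Z]$ satisfies $\mathbb E|\bar\tau_j|\le3/4$. Thus
$$\Pr(\tau_j\ne\tau'_j)=\tfrac12\big(1-\mathbb E\bar\tau_j^2\big)\ge\tfrac18\qquad\text{for every }j.$$
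Consequently, the fraction $\varphi$ of indices where $\tau$ and $\tau'$ differ is at least $1/16$ with probability at least $1/16$.

Given $(\tau,\tau')$, the two inner products have opposite signs exactly when a sum of $\varphi J$ uniform signs exceeds an independent sum of $(1-\varphi)J$ uniform signs in absolute value. By the central limit theorem, this has probability $\arccos(1-2\varphi)/\pi+o(1)$ as $J\to\infty$. The error is uniform over $\varphi\in[1/16,1]$, by compactness. Since $\arccos(7/8)/\pi>0.16$, the probability is at least $1/7$ for large $q_0$.

We conclude that $\Pi\ge1/112>0.006$, a contradiction. This proves part 2. □
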